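\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unom}{u_{\rm nom}}
\newcommand{\ulin}{u_{\rm lin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Memoryless Fixed-Time Nonovershooting Control of Integrator Chains: Safety Filters and a Parity Law for the Control Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-time nonovershooting controllers and safety filters of Polyakov and Krstic use memory: their parameters are set from the initial state or from the past trajectory. We ask whether this memory is needed, and what it costs to discard it, for the undisturbed chain of $n\ge2$ integrators. It is not needed. One time-invariant feedback, analytic in the interior of the safe half-space, brings every interior state to the origin within a given time and without overshoot. For a large enough gain, one-sided clipping of the nominal control by this feedback is a fixed-time safety filter with an exactly known restraint time. The cost depends on the parity of $n$. Let $U(x_0)$ be the least peak input with which the stabilization task can be done in open loop. A time-invariant state feedback, allowed to be discontinuous, can keep its peak input within a constant multiple of $U(x_0)$ for all interior $x_0$ if and only if $n$ is even. For odd $n$, a multiple of $U(1+|\ln U|)^p$ is attainable if and only if $p>1$.
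\end{abstract}

\section{Introduction}

A nonovershooting controller brings an output to its setpoint from one side \cite{KB}. If the setpoint is regarded as the boundary of a safe set, the same controller can override an unsafe nominal input, as in the theory of control barrier functions \cite{Ames}. Convergence by a deadline has been added to this scheme with time-varying gains \cite{Abel} and, by Polyakov and Krstic \cite{PK}, with homogeneous feedback. The homogeneous design was extended to multi-input plants with conic constraints in \cite{PK2}. For second-order plants, nonovershooting laws that are singular at zero output appear in \cite{Rud,RE}.

\subsection{Nonovershooting stabilization without memory}

The controller of \cite{PK} has two parameters that depend on the initial state $x_0$. A gain $\lambda$ is selected so that $x_0$ lies in an invariant cone, and the choice $r=\|x_0\|$ of a radius makes the bound on the settling time uniform. The controller thus remembers where it started. We ask whether one feedback $u=k(x)$ can serve all initial states, and how much larger its input must be than that of a controller with memory.

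Without an output constraint, some loss is unavoidable. The open-loop effort is then proportional to $|x_0|$, while a closed loop with $|\dot x|\le g(|x|)$ can converge in fixed time only if $\int_0^\infty dr/g(r)<\infty$. This is Osgood's integral \cite{Osgood}; see \cite{Aal} for a recent account of the resulting limits. Under the constraint the argument breaks down, because the open-loop effort is unbounded on bounded sets of states.

We show that the loss disappears, up to a constant, for even $n$, and that Osgood's integral is the exact threshold for odd $n$. The reason can be seen from an arrival of the form $y=(t_*-t)^n$ at the boundary of $\{y\ge0\}$. Its input has the sign $(-1)^n$. For even $n$ the input brakes, which safety demands in any case. For odd $n$ it pushes toward the boundary. Only the deadline demands this, and a time-invariant law cannot tell how much of the allotted time has been spent.

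\subsection{Safety filters without memory}

In the terminology of \cite{PK}, a filter is \emph{fixed-time safe} (FxTSf) if it keeps the state safe and every uninterrupted override of length $T$ brings the state to the boundary. The filter built there stores a running maximum of the state norm. For $n\ge3$ it also has a second bound, which limits how strongly the nominal control may retreat from the boundary.

We remove both features by using the time to contact as the barrier function. Implicitly defined times to go originate in Korobov's controllability function \cite{Kor} and underlie the implicit Lyapunov method \cite{PEP}. Braking by regulation of a time to collision goes back to \cite{Lee}, and such times serve as barrier functions in \cite{TTC}. What is needed here is one that is smooth on the whole open half-space, is bounded by $T$, and has relative degree one everywhere.

\subsection{Contributions and organization}

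For the undisturbed integrator chain of any order $n\ge2$ we obtain
\begin{enumerate}
\item one analytic fixed-time nonovershooting feedback for all interior initial states (Theorem \ref{thm:stab});
\item a memoryless one-sided FxTSf filter, for gains above a threshold that depends only on $n$ (Theorem \ref{thm:filter});
\item matching upper and lower bounds, up to constants, on the effort of time-invariant and possibly discontinuous feedback (Theorem \ref{thm:parity}).
\end{enumerate}
The third is the main result, and we know of no earlier version of it. Sections \ref{sec:problem} and \ref{sec:prelim} give the problem and preliminaries. The three theorems are proved in Sections \ref{sec:stab}--\ref{sec:effort}. Section \ref{sec:ex} treats the double integrator and Section \ref{sec:con} concludes. An interpolation inequality is proved in the Appendix.

\subsection{Notation}
\begin{itemize}
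\item $e_1,\dots,e_n$ is the standard basis of $\R^n$, and $|\cdot|$ is the Euclidean norm.
\item $\Sigma=\{x\in\R^n:x_1>0\}$, and its closure $\overline\Sigma$ is the safe set. The signs of $x$ and $u$ are opposite to those in \cite{PK}, so a minimum there is a maximum here.
\item $C$ denotes a positive constant that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.
\end{itemize}

\section{Problem statement}\label{sec:problem}

Fix $n\ge2$ and $T>0$, and consider
\begin{equation}\label{eq:sys}
\dot x=Ax+e_nu,\qquad Ax=(x_2,\dots,x_n,0)^{\top}.
\end{equation}
We write $y=x_1$, so that $y^{(j)}=x_{j+1}$ for $j<n$ and $y^{(n)}=u$.

A feedback is a function $k:\mathcal D\to\R$ with $\Sigma\cup\{\zero\}\subset\mathcal D\subset\overline\Sigma$. A solution is a locally absolutely continuous function with values in $\mathcal D$ that satisfies \eqref{eq:sys} with $u=k(x)$ almost everywhere. We call $k$ a \emph{$T$-stabilizer} if a solution exists for every $x_0\in\Sigma$, and every solution from such an $x_0$ extends to $[0,\infty)$ and vanishes for $t\ge T$. No regularity of $k$ is assumed. We compare two quantities:
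\begin{itemize}
\item $J_k(x_0)$, the supremum of $\|u\|_{L^\infty}$ over the closed-loop solutions from $x_0$;
\item $U(x_0)$, the infimum of $\|u\|_{L^\infty}$ over all open-loop inputs that give $y(t)\ge0$ for $t\ge0$ and $x(t)=\zero$ for $t\ge T$.
\end{itemize}
Our aims are to construct a $T$-stabilizer, to use it as an FxTSf filter, and to find how close $J_k$ can be to $U$.

\begin{remark}\em
Integration backward from $T$ gives $\sup_t|x(t)|\le CJ_k(x_0)$, so bounds on the effort are also stability estimates. Lyapunov stability in the Euclidean norm cannot be required on all of $\Sigma$ when $n\ge3$. Indeed, if $\dot y(0)<0$, then any nonovershooting motion has $x_3\ge\dot y(0)^2/(2y(0))$ at some time.
\end{remark}

\section{Preliminaries: Barriers and braking}\label{sec:prelim}

\subsection{Linear barrier functions}

For $\lambda>0$, the barrier functions and the linear nonovershooting law of \cite{KB,PK} are
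\begin{equation}\label{eq:lin}
\varphi_i=e_1^{\top}(A+\lambda I)^{i-1}x,\quad i=1,\dots,n,\qquad
\ulin=-\sum_{j=0}^{n-1}\binom nj\lambda^{n-j}y^{(j)}.
\end{equation}
Put $\varphi_0=0$ and $\varphi_{n+1}=u-\ulin$. Since $\partial_\lambda\varphi_i=(i-1)\varphi_{i-1}$, a varying gain gives
\begin{equation}\label{eq:dphi}
\dot\varphi_i=\varphi_{i+1}-\lambda\varphi_i+(i-1)\dot\lambda\varphi_{i-1},\qquad i=1,\dots,n.
\end{equation}

\subsection{The open-loop effort}

Define
\[
p_x(s)=\sum_{j=0}^{n-1}x_{j+1}\frac{s^j}{j!},\qquad
N(x)=\sup_{s>0}\frac{-n!\,p_x(s)}{s^n}\ge0,\qquad E(x)=|x|+N(x).
\]
Thus $N(x)$ is the least constant input that avoids overshoot; compare the description of invariant sets of integrators in \cite{Doe}. It is finite exactly when $x=\zero$ or the first nonzero coordinate of $x$ is positive. It is convex and positively homogeneous, and therefore locally Lipschitz on $\Sigma$.

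\begin{lemma}\label{lem:U}
$U\asymp E$ on $\Sigma$, with constants depending only on $n$ and $T$.
\end{lemma}

\begin{proof}
An input admissible in the definition of $U(x)$ satisfies $x=-\int_0^Te^{-At}e_nu\,dt$ and $0\le y(s)\le p_x(s)+\|u\|_{L^\infty}s^n/n!$ for all $s\ge0$. Hence $|x|\le CU(x)$ and $N(x)\le U(x)$. Conversely, fix a smooth $\chi\ge0$ that equals $1$ near $0$ and vanishes for $t\ge T$. The output $y(t)=\chi(t)(p_x(t)+N(x)t^n/n!)$ is admissible, and $|y^{(n)}|\le CE(x)$.
\end{proof}

\section{Memoryless stabilization without overshoot}\label{sec:stab}

We first make the gain in \eqref{eq:lin} a function of the state. We then correct $\ulin$ so that the reciprocal of the gain decreases at a constant rate.

\subsection{The time to contact}

Let $c>0$ and $\nu=n(n-1)/2$. Where $\varphi_1,\dots,\varphi_n$ are positive, put $a_0=0$ and
\[
a_i=\frac{i\varphi_i}{\varphi_{i+1}}\quad(1\le i\le n-1),\qquad
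Q=\sum_{i=1}^{n-1}a_i(a_i-a_{i-1}),\qquad
S=\sum_{i=1}^{n-2}\frac{(i+1)a_i}{a_{i+1}}.
\]
We have $S\ge0$. Also $Q>0$, because
\begin{equation}\label{eq:squares}
2\sum_{i=1}^{j}a_i(a_i-a_{i-1})=a_j^2+\sum_{i=1}^{j}(a_i-a_{i-1})^2.
\end{equation}

\begin{lemma}\label{lem:tau}
For every $x\in\Sigma$ there is exactly one $\lambda=\lambda(x)>0$ such that $\varphi_1,\dots,\varphi_n>0$ and
\begin{equation}\label{eq:gain}
\frac c\lambda+\frac1\nu\sum_{i=1}^{n-1}a_i=T.
\end{equation}
With this gain, the functions
\begin{equation}\label{eq:law}
\tau(x)=\frac c\lambda\in(0,T),\qquad
u_\tau(x)=\ulin-\frac{\varphi_n}{a_{n-1}}\Big(S+\frac{\lambda^2Q}{c}\Big)<\ulin
\end{equation}
are real analytic on $\Sigma$ and positively homogeneous of degrees $0$ and $1$, respectively. There is a function $\beta>0$ such that, along any trajectory of \eqref{eq:sys} in $\Sigma$,
\begin{equation}\label{eq:dtau}
\dot\tau=-1+\beta(x)\,(u-u_\tau(x)).
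\end{equation}
\end{lemma}

\begin{proof}
Each $\varphi_i$ is a polynomial in $\lambda$ of degree $i-1$ with leading coefficient $x_1>0$. By the binomial formula, if all of them are positive at some gain, they are positive at every larger gain. The admissible gains therefore form an interval $(\lambda_0,\infty)$ with $\lambda_0\ge0$.

On this interval $\partial_\lambda a_i=a_i(a_{i-1}-a_i)$, so the left side of \eqref{eq:gain} has derivative $-c/\lambda^2-Q/\nu<0$. It tends to $0$ as $\lambda\to\infty$. It tends to $\infty$ as $\lambda\downarrow\lambda_0$: this is clear if $\lambda_0=0$, and otherwise $a_i\to\infty$ for the least $i$ such that $\varphi_{i+1}$ vanishes at $\lambda_0$. This proves existence and uniqueness. Analyticity follows from the implicit function theorem, and homogeneity from the linearity of $\varphi_i$ in $x$.

By \eqref{eq:dphi},
\begin{equation}\label{eq:da}
\dot a_i=i-a_i\frac{\varphi_{i+2}}{\varphi_{i+1}}-\dot\lambda\,a_i(a_i-a_{i-1}),\qquad i=1,\dots,n-1,
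\end{equation}
where $\varphi_{i+2}/\varphi_{i+1}=(i+1)/a_{i+1}$ for $i\le n-2$. We sum over $i$ and use $\sum\dot a_i=-\nu\dot\tau$ and $\dot\lambda=-\lambda^2\dot\tau/c$. The result is
\[
\Big(\nu+\frac{\lambda^2Q}{c}\Big)(\dot\tau+1)
=S+\frac{\lambda^2Q}{c}+a_{n-1}\frac{\varphi_{n+1}}{\varphi_n}
=\frac{a_{n-1}}{\varphi_n}(u-u_\tau),
\]
which is \eqref{eq:dtau}.
\end{proof}

\subsection{The stabilizer}

We set $u_\tau(\zero)=0$ and take $\mathcal D=\Sigma\cup\{\zero\}$.

\begin{theorem}\label{thm:stab}
Let $c\ge4n$. Then
\begin{itemize}
\item $u_\tau$ is a $T$-stabilizer;
\item the solution from $x_0\in\Sigma$ is unique, lies in $\Sigma$ for $t<\tau(x_0)$, and vanishes for $t\ge\tau(x_0)$;
\item for every $\delta>0$ there is $C_\delta$ such that $J_{u_\tau}(x_0)\le C_\delta|x_0|$ whenever $e_1^{\top}x_0\ge\delta|x_0|>0$.
\end{itemize}
\end{theorem}

\begin{proof}
1) While the solution is in $\Sigma$, we have $\tau=\tau(x_0)-t$ and $\dot\lambda=\lambda^2/c$. Put $\phi_i=\lambda^{n-i+1}\varphi_i$. Then \eqref{eq:dphi} becomes a tridiagonal system, as in \cite{PK}:
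\[
\frac{\dot\phi_i}{\lambda}=\phi_{i+1}-\phi_i+\frac{(n-i+1)\phi_i+(i-1)\phi_{i-1}}{c},\qquad i=1,\dots,n.
\]
Here $\phi_1,\dots,\phi_n>0$ by the definition of $\lambda(x)$, and $\phi_{n+1}<0$ by \eqref{eq:law}. Let $W=\sum_{i=1}^n2^i\phi_i$. The coefficient of $2^i\phi_i$ in $\dot W/\lambda$ is at most $-\frac12+\frac{n+i+1}{c}$ for $i<n$, and equals $-\frac12+\frac1c$ for $i=n$. Hence $\dot W\le0$.

Expanding $A^j=((A+\lambda I)-\lambda I)^j$ gives
\begin{equation}\label{eq:decay}
\lambda^{n-j}|y^{(j)}|\le CW\le CW(0),\qquad j<n.
\end{equation}
So $x$ is bounded. Since $\varphi_2>0$ means $\dot y>-\lambda y$, the solution cannot leave $\Sigma$ while $\lambda$ is bounded. It therefore exists on $[0,\tau(x_0))$, and it tends to $\zero$ by \eqref{eq:decay}. It cannot leave the origin afterwards. At the start of such an excursion $\lambda$ would be bounded, because it increases with time, so $W$ would start from $0$ and could not become positive.

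2) In this step the constants may depend on $x_0$. By \eqref{eq:da}, \eqref{eq:law} and \eqref{eq:squares},
\[
\dot a_{n-1}=n-1+S+\dot\lambda\sum_{i=1}^{n-2}a_i(a_i-a_{i-1})>0.
\]
Let $b_i=\lambda a_i$. Then $b_{n-1}$ increases, and for $i\le n-2$ we have
\[
\dot b_i\ge\lambda\big(i-(i+1)b_i/b_{i+1}-b_i^2/c\big).
\]
The right side is positive when $b_i\le\min\{1,b_{i+1}/4\}$. By downward induction on $i$,
\[
\inf_t b_i\ge\min\{b_i(0),\,1,\,\tfrac14\inf_tb_{i+1}\}>0.
\]
Since $a_i<\nu T$, it follows that $Q\le C$ and $S\le C\lambda$. Thus
\[
\frac{\varphi_nS}{a_{n-1}}\le C\phi_n,\qquad
\frac{\lambda^2\varphi_nQ}{a_{n-1}}=\frac{(n-1)Q\,\phi_{n-1}}{a_{n-1}^2}\le C\phi_{n-1}.
\]
Together with \eqref{eq:decay}, this bounds $|u_\tau|$ by $CW(0)$. The bound is uniform for $x_0$ in compact subsets of $\Sigma$, and homogeneity gives the last claim.
\end{proof}

Evaluating $u_\tau$ requires the solution of the single monotone equation \eqref{eq:gain}. The law is unbounded near parts of $\partial\Sigma$. Large inputs near the boundary are unavoidable, since $J_k\ge N$ for every $T$-stabilizer $k$.

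\section{Memoryless Safety Filters}\label{sec:filter}

By \eqref{eq:dtau}, the input closest to $\unom$ that satisfies $\dot\tau\ge-1$ is
\begin{equation}\label{eq:filter}
u=\max\{\unom(t),\,u_\tau(x)\}.
\end{equation}

\begin{theorem}[Fixed-time Safety Filter]\label{thm:filter}
There is $c_n\ge4n$, depending only on $n$, such that the following holds for \eqref{eq:sys}, \eqref{eq:filter} whenever $c\ge c_n$ and $\unom:[0,\infty)\to\R$ is measurable and locally bounded.
\begin{itemize}
\item If $x(t_0)\in\Sigma$, the solution is unique while it is in $\Sigma$. It either stays in $\Sigma$ forever, or reaches the origin with bounded input at a time $t_*\ge t_0+\tau(x(t_0))$.
\item If, in addition, $u\ne\unom$ almost everywhere on $[t_0,t_0+\tau(x(t_0))]$, then the origin is reached at $t_*=t_0+\tau(x(t_0))<t_0+T$.
\item From every $x_0\in\Sigma\cup\{\zero\}$ there is a solution on $[0,\infty)$ with values in $\Sigma\cup\{\zero\}$ and locally bounded input.
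\end{itemize}
\end{theorem}

\begin{proof}
1) The closed loop is locally Lipschitz in $x$ on $\Sigma$, which gives local existence and uniqueness. Suppose that the maximal interval of existence in $\Sigma$ is $[t_0,t_*)$ with $t_*<\infty$, and let $|\unom|\le M$ on it. Then
\begin{equation}\label{eq:ubounds}
-M\le u\le\max\{M,\ulin\}.
\end{equation}
By \eqref{eq:dtau}, the bounded function $\tau+t$ is nondecreasing, so $\tau$ has a limit at $t_*$. If the limit were positive, $\lambda$ would be bounded. Then \eqref{eq:ubounds}, Gronwall's inequality and $\dot y>-\lambda y$ would keep $x$ in a compact subset of $\Sigma$, contrary to maximality. Hence $\tau\to0$ and $\tau(t)\le t_*-t$. In particular, $t_*\ge t_0+\tau(x(t_0))$.

2) We show that $u$ is bounded and $x\to\zero$. Let $Y(t)=M+\max_{[t_0,t]}y/\tau^n$. For $t$ close to $t_*$, the interval $[t-\tau(t),t]$ lies in $[t_0,t]$. On this interval $\tau\le2\tau(t)$, so $0\le y\le2^nY(t)\tau(t)^n$, and also $y^{(n)}\ge-Y(t)$. Lemma \ref{lem:LK} of the Appendix gives
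\begin{equation}\label{eq:onesided}
y^{(j)}(t)\ge-L\,Y(t)\,\tau(t)^{n-j},\qquad j<n,
\end{equation}
where $L$ depends only on $n$. We take $c_n=\max\{4n,2^{n+2}L\}$.

Suppose that $Y$ is unbounded. Then $Y\le2y/\tau^n$ along a sequence of times tending to $t_*$. At these times \eqref{eq:onesided} yields $y^{(j)}\ge-2L\lambda^jy/c$ for $1\le j<n$. For $1\le i<n$, the quantity
\[
\varphi_{i+1}-\tfrac\lambda2\varphi_i=e_1^{\top}(A+\tfrac\lambda2I)(A+\lambda I)^{i-1}x
\]
is a combination of the terms $\lambda^{i-j}y^{(j)}$, $0\le j\le i$. The coefficients are positive, their sum is less than $2^n$, and that of $\lambda^iy$ is $\frac12$. The quantity is therefore nonnegative, which means $a_i\le2i/\lambda$. Now \eqref{eq:gain} gives $T\le(1+2/c)\tau$, contradicting $\tau\to0$.

Thus $Y$ is bounded. By \eqref{eq:lin} and \eqref{eq:onesided}, $\ulin$ is bounded above, so $u$ is bounded by \eqref{eq:ubounds}. Consequently $x$ has a limit at $t_*$. Since $0\le y\le C(t_*-t)^n$, Taylor's formula shows that this limit is $\zero$. This proves the first claim. The second follows because $\dot\tau=-1$ wherever $u\ne\unom$.

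3) It remains to continue a solution from $x(t_0)=\zero$. For $\varepsilon>0$, equation \eqref{eq:gain} gives $\tau(\varepsilon e_1)=cT/(c+1)>T/2$. The solutions that start from $\varepsilon e_1$ at $t_0$ therefore exist on $[t_0,t_0+T/4]$, with $\lambda\le4c/T$. By \eqref{eq:ubounds} they are uniformly Lipschitz for $\varepsilon\le1$, so a subsequence converges uniformly as $\varepsilon\to0$. The limit is a trajectory of \eqref{eq:sys} with bounded input, and it satisfies
\[
y\ge0,\qquad \dot y\ge-4cy/T,\qquad u\ge\unom\ \text{ a.e.}
\]
Hence $y$ vanishes on some interval $[t_0,t_1]$, possibly a point, and is positive on the rest. On $[t_0,t_1]$ we have $x=\zero$ and $\unom\le u=0$ almost everywhere, so \eqref{eq:filter} holds. After $t_1$ it holds by the continuity of $u_\tau$ on $\Sigma$. Each such continuation gains the time $T/4$, so alternating it with steps 1 and 2 produces a solution on $[0,\infty)$.
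\end{proof}

The number $\tau(x)$ is thus both the earliest time at which any nominal control can produce a contact and the exact restraint time under a persistent override.

\begin{remark}\em
The filter does not trap the state at the origin. If $x(t_0)=\zero$ and $\unom>0$ on $(t_0,t_1)$, then all coordinates are positive on this interval, so $u_\tau<\ulin<0$ and $u=\unom$. If $\unom\le0$, resting at the origin is a solution. We do not claim uniqueness after a contact for general $\unom$.
\end{remark}

\section{Control effort and the parity of the order}\label{sec:effort}

We measure the loss of a feedback by a continuous nondecreasing function $h:[0,\infty)\to[1,\infty)$ with $h(2s)\le Dh(s)$ for some constant $D$, and we put
\[
g(r)=r\,h(|\ln r|),\qquad r>0.
\]
The assumptions imply
\begin{equation}\label{eq:h}
h(a+b)\le C(1+b)^{\log_2D}h(a),\qquad a,b\ge0.
\end{equation}
It follows that $r\le Cr'$ implies $g(r)\le C'g(r')$. By Lemma \ref{lem:U}, we may therefore interchange $g(U)$ and $g(E)$.

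\begin{theorem}[Parity Law]\label{thm:parity}
Let $n\ge2$, $T>0$, and let $h$ be as above.
\begin{itemize}
\item If $n$ is even, there is a $T$-stabilizer with $J_k\le CU$ on $\Sigma$.
\item If $n$ is odd and $\int_0^\infty ds/h(s)<\infty$, there is a $T$-stabilizer with $J_k\le Cg(U)$ on $\Sigma$.
\item If $n$ is odd and $\int_0^\infty ds/h(s)=\infty$, then every $T$-stabilizer satisfies
\[
\sup_{x\in\Sigma}\frac{J_k(x)}{1+g(U(x))}=\infty.
\]
\end{itemize}
The stabilizers in the first two claims are discontinuous. On $\Sigma$ they consist of three locally Lipschitz laws, between which a solution switches at most twice before it reaches the origin.
\end{theorem}

The choice $h(s)=(1+s)^p$, $p\ge0$, gives the statements in the abstract. The constant $1$ in the last claim shows that the obstruction persists when small efforts are disregarded.

\subsection{The lower bound for odd orders}

We look for an instant at which the input is large although almost no braking is needed. A time-invariant feedback must apply the same input if the motion starts at that instant.

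\begin{proof}[Proof of the third claim]
Suppose that $J_k\le C(1+g(E))$ on $\Sigma$. Fix $K\ge1$ and then a sufficiently large $R$. The constants below depend on neither $K$ nor $R$.

1) Take a solution from $Re_1$, and extend it by $y=R$ for $t<0$. The function $v=y^{(n-1)}$ is continuous and vanishes outside $(0,T)$. Since $n-1$ is even,
\begin{equation}\label{eq:taylor}
y(t)=\int_t^\infty\frac{(s-t)^{n-2}}{(n-2)!}\,v(s)\,ds.
\end{equation}
In particular, $\max v\ge R/C$.

By the divergence of the integral, a positive solution of $\dot\mu=-Kg(\mu)$ is a decreasing bijection from $\R$ onto $(0,\infty)$. Translate it in time until it touches $v$ from above:
\[
v\le\mu\ \text{ on }\R,\qquad v(t_1)=\mu(t_1)=:m\quad\text{for some }t_1\in(0,T).
\]
The maximum of $v$ is attained within time $T$ of $t_1$, so $\int_m^{\max v}dr/g(r)\le KT$. Hence $m\to\infty$ as $R\to\infty$. Comparing the difference quotients of $v$ and $\mu$ at $t_1$, we obtain
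\begin{equation}\label{eq:large}
\|u\|_{L^\infty(t_1,\infty)}\ge Kg(m).
\end{equation}

2) We show that $|x(t_1)|\le Cm$. Let $\Lambda=Kh(\ln m)\ge1$. While $\sqrt m\le\mu\le m^2$, the rate $-\dot\mu/\mu$ lies between $\Lambda/D$ and $D\Lambda$. For $m>e^D$ this gives
\[
v(t)\le\mu(t)\le e^Dm\,e^{-\Lambda(t-t_1)/D}+\sqrt m,\qquad t\ge t_1-1/\Lambda.
\]
We insert this in \eqref{eq:taylor}, where the integrand vanishes for $s\ge T$. For $|t-t_1|\le1/\Lambda$ we find
\[
v(t)\le Cm,\qquad 0\le y(t)\le Cm\Lambda^{1-n}+C\sqrt m\le 2Cm\Lambda^{1-n}.
\]
The last inequality holds for large $R$, since $\Lambda$ grows at most like a power of $\ln m$. Lemma \ref{lem:LK}, applied to $-y$ with $d=n-1$ and $\delta=1/\Lambda$, yields $|y^{(j)}(t_1)|\le Cm\Lambda^{j+1-n}\le Cm$ for $j\le n-2$. The remaining coordinate is $v(t_1)=m$.

3) We show that $x(t)\in\Sigma$ for $t$ slightly larger than $t_1$, and that $N(x(t))\to0$ as $t\downarrow t_1$. Since $x(t_1)\ne\zero$ and $y\ge0$, there are $a,s_0>0$ such that $y(t_1+s)\ge as^{n-1}$ for $0\le s\le2s_0$. This gives the first assertion. Since $v\le m$ after $t_1$, Taylor's formula gives
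\[
p_{x(t)}(s)\ge y(t+s)-(m-v(t))s^{n-1},\qquad t\ge t_1,\ s\ge0.
\]
For $t$ close to $t_1$, the right side is nonnegative when $s\le s_0$. When $s\ge s_0$, it is at least $-(m-v(t))s^n/s_0$. Hence $N(x(t))\le n!\,(m-v(t))/s_0\to0$.

4) By steps 2 and 3, $E(x(t))\le Cm$ for $t$ slightly larger than $t_1$. The part of the solution after $t$ is itself a solution from $x(t)\in\Sigma$. Therefore $\|u\|_{L^\infty(t,\infty)}\le J_k(x(t))\le Cg(m)$. Letting $t\downarrow t_1$ and using \eqref{eq:large}, we obtain $K\le C$. This is a contradiction, because $K$ was arbitrary.
\end{proof}

\subsection{Feedback laws attaining the bounds}

The feedback is assembled from three laws, in the manner of the patchy feedbacks of \cite{AB}. The law $k_1$ brakes no more than necessary, $k_2$ turns the state toward an exponentially decaying motion, and $k_3$ slowly adjusts the rate of decay. We construct them in reverse order.

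\begin{proof}[Proof of the first two claims]
For even $n$ we take $h\equiv1$. It suffices to obtain $J_k\le Cg(E)$ with some uniform bound on the settling time, since rescaling time changes $u$ and $E$ only by bounded factors.

1) \emph{Coordinates.} On $\{x_1>0,\ x_2<0\}$, put $\theta=-\ln y$ and $\rho=\ln\dot\theta$. Let primes, and all derivatives of $\rho$, refer to $d/d\theta=e^{-\rho}d/dt$. Then
\begin{equation}\label{eq:jets}
y^{(j)}=(-1)^je^{j\rho-\theta}\pi_j,\qquad \pi_0=\pi_1=1,\qquad \pi_{j+1}=(1-j\rho')\pi_j-\pi_j'.
\end{equation}
For $j\ge2$, $\pi_j$ equals $(-1)^{j-1}\rho^{(j-1)}$ plus a polynomial in $\rho',\dots,\rho^{(j-2)}$ with constant term $1$. Hence $\theta$, $\rho$ and $z=(\rho',\dots,\rho^{(n-2)})$ are global coordinates on this set. The function
\[
\sigma=(1+d/d\theta)^{n-2}\rho
\]
equals $\rho$ plus a linear function of $z$, and $\sigma'$ can be assigned freely through $u$. Moreover, $z$ is the state of the stable linear system $(1+d/d\theta)^{n-2}\rho'=\sigma'$. For $n=2$, the variable $z$ and the conditions on it are omitted.

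Choose a positive definite $P$ such that, for every $\varepsilon>0$, we have $(z^{\top}Pz)'<0$ whenever $z^{\top}Pz=\varepsilon^2$ and $|\sigma'|\le\varepsilon$. A small multiple of a Lyapunov matrix has this property. Then fix $\varepsilon$ so small that $z^{\top}Pz\le\varepsilon^2$ and $|\sigma'|\le\varepsilon$ imply
\begin{equation}\label{eq:small}
\tfrac12\le\pi_j\le2\quad(j\le n),\qquad|\rho'|\le\tfrac1{2n},\qquad|\rho-\sigma|\le1.
\end{equation}

2) \emph{The law $k_3$.} For even $n$, let $\ell\equiv+\infty$, with $\tanh(+\infty)=1$. For odd $n$, let
\[
\ell(\theta)=\sup_{s\in\R}\{\ln h(|s|)-\varepsilon|\theta-s|/2\}.
\]
The latter function is $\varepsilon/2$-Lipschitz, and $h(|\theta|)\le e^{\ell(\theta)}\le Ch(|\theta|)$ by \eqref{eq:h}. In both cases $\ell\ge0$ and $\int_\R e^{-\ell}d\theta<\infty$. Define $k_3$ and its region by
\[
\sigma'=\varepsilon\tanh(\ell(\theta)-\sigma),\qquad
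O_3=\{z^{\top}Pz<\varepsilon^2,\ -1<\sigma<\ell(\theta)+1\}.
\]
Let $F_3$ be given by the corresponding nonstrict inequalities. Since $\tanh1>\frac12$, a solution from $F_3$ enters $O_3$ at once and stays there as $\theta$ increases from its initial value $\theta_0$ to $\infty$. Also $\sigma'>\varepsilon/2$ whenever $\sigma\le\ell-1$, so
\[
\sigma(\theta)\ge\min\{\varepsilon(\theta-\theta_0)/2,\ \ell(\theta)\}-1.
\]
The elapsed time is therefore uniformly bounded:
\[
\int_{\theta_0}^\infty e^{-\rho}d\theta\le e^2\Big(\frac2\varepsilon+\int_\R e^{-\ell}d\theta\Big).
\]
By \eqref{eq:jets}, \eqref{eq:small} and $\rho\ge-2$, we have $|u|\asymp e^{n\rho-\theta}$ and $|x|\asymp e^{(n-1)\rho-\theta}$. Both exponentials decrease to $0$ along the solution. To bound the effort, it thus suffices to prove
\begin{equation}\label{eq:entry}
e^{n\rho-\theta}\le Cg(E(x)),\qquad x\in F_3.
\end{equation}

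Let $n$ be even. In the identity
\[
p_x(se^{-\rho})=e^{-\theta}\sum_{j=0}^{n-1}\pi_j\frac{(-s)^j}{j!},
\]
the leading coefficient is negative. By \eqref{eq:small}, the sum is at most $-1$ at some $s>0$ that depends only on $n$. Hence $N(x)\ge n!\,s^{-n}e^{n\rho-\theta}$, which proves \eqref{eq:entry}.

Let $n$ be odd. Then $e^{-2}\le e^\rho\le Ch(|\theta|)$, so $|\rho|\le C+C\ln(1+|\theta|)$. Together with $|x|\asymp e^{(n-1)\rho-\theta}$, this implies
\begin{equation}\label{eq:theta}
|\theta|\le2\big|\ln|x|\big|+C.
\end{equation}
Hence $e^{n\rho-\theta}\le C|x|h(|\theta|)\le Cg(|x|)$, and \eqref{eq:entry} follows again.

3) \emph{The law $k_2$.} On $\Sigma$, let $w=(\dot\theta-1,\ddot\theta,\dots,d^{n-1}\theta/dt^{n-1})$. This vector is related to $(x_2/x_1,\dots,x_n/x_1)$ by a triangular polynomial diffeomorphism, and $u/y+d^n\theta/dt^n$ is a polynomial in $w$. Let $k_2$ impose Hurwitz linear dynamics on $w$. Let $O_2\subset\Sigma$ be an open sublevel set of a quadratic Lyapunov function of $w$, and let $F_2$ be the closed sublevel set. We take the level so large that
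\[
O_2\supset\{x_1\ge\delta|x|>0\},
\]
where $\delta$ is the constant found in step 4, which depends only on $n$.

A solution from $F_2$ enters $O_2$ at once and stays there. On $F_2$, compactness and homogeneity give $|k_2(x)|+E(x)\le Cx_1$. Near $w=0$, the variables $\sigma$ and $z$ are continuous functions of $w$ alone that vanish at $0$. So $O_3$ contains all states with $|w|$ below some fixed positive number. Consequently $k_2$ takes $F_2$ into $O_3$ in uniformly bounded time. During this time $|u|$ and $E$ stay below a constant multiple of the initial value of $x_1$.

4) \emph{The law $k_1$.} Let $\mathcal D=\{N<\infty\}$ and $k_1=N$. For $x\in\mathcal D\setminus\{\zero\}$, the ratio in the definition of $N$ tends to $-\infty$ as $s\to0$ and to $0$ as $s\to\infty$. So $N(x)$ is the unique $\kappa\ge0$ such that
\begin{equation}\label{eq:char}
q(s)=p_x(s)+\kappa s^n/n!\ge0\ \text{ for }s\ge0,\quad\text{and $\kappa=0$ or $q$ has a positive zero.}
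\end{equation}
By \eqref{eq:char}, the constant input $N(x)$ keeps $N$ constant until the first positive zero of $q$, and at that zero $N$ cannot increase. This describes a solution of $u=k_1(x)$. It is unique in $\Sigma$, where $N$ is locally Lipschitz. A solution from a nonzero point of $\mathcal D\setminus\Sigma$ enters $\Sigma$ at once. Its input is then constant on an initial interval, and \eqref{eq:char} identifies the constant as $N(x)$.

Thus, until the origin is reached, $u$ is nonnegative and nonincreasing, and it changes only at zeros of $y$. While $u>0$, Rolle's theorem allows at most $n$ such zeros. Once $u=0$, the output is a nonzero polynomial of degree less than $n$. So $y$ consists of at most $2n$ polynomial arcs of degree at most $n$, and $|u|+E(x(t))\le CE(x_0)$ for $t\le1$.

If the origin is not reached by time $1$, one of the arcs covers a subinterval of $[0,1]$ of length $1/(2n)$. At a point where $y$ is largest on this subinterval, Markov's inequality for polynomials gives $x_1\ge\delta|x|>0$, with $\delta$ depending only on $n$. Hence $O_2\cup\{\zero\}$ is reached by time $1$.

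5) \emph{Assembly.} Define
\[
k=k_3\ \text{ on }O_3,\qquad k=k_2\ \text{ on }O_2\setminus O_3,\qquad k=k_1\ \text{ on }\mathcal D\setminus(O_2\cup O_3).
\]
The sets $F_2$ and $F_3$ are closed in $\mathcal D\setminus\{\zero\}$. For $F_2$ this follows from $|x|\le Cx_1$. For $F_3$, a nonzero limit point outside the set requires $\rho\to\infty$. For odd $n$ this is excluded by \eqref{eq:theta} and $\rho\le\ell(\theta)+2$. For even $n$ the limit is a negative multiple of $e_n$ by \eqref{eq:jets}, so it is not in $\mathcal D$.

A solution is obtained by following $k_1$ until $F_2\cup F_3\cup\{\zero\}$ is reached, then $k_2$ until $F_3$ is reached, and then $k_3$, omitting stages that are not needed. Conversely, the openness and invariance of $O_3$ and $O_2$ force every solution to use the laws in this order until it reaches the origin.

No solution leaves the origin. By this ordering, a single law would act just after the departure. It cannot be $k_3$, under which $y$ decreases, or $k_2$, for which $|u|\le C|x|$. It cannot be $k_1$ either, since $u\ge0$ keeps all coordinates nonnegative, and there $k_1=0$.

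Steps 2--4 now give a uniform settling time and $J_k(x_0)\le Cg(E(x_0))$.
\end{proof}

\section{Example: Double integrator}\label{sec:ex}

Let $n=2$ and $T=1$. We take $c=2$, which is below the general threshold of Theorem \ref{thm:stab}, and verify the stabilizer directly. Equation \eqref{eq:gain} reads $x_2/x_1=1/(1-\tau)-2/\tau$, and therefore
\[
\tau(x)=\frac{4x_1}{3x_1-x_2+\sqrt{9x_1^2+2x_1x_2+x_2^2}},\qquad
u_\tau(x)=-\frac{6x_1}{\tau^2}-\frac{4x_2}{\tau}.
\]
This is the classical minimum-energy law, with the time to go computed from the direction of the state. In the coordinates $(\alpha,\tau)\in(0,\infty)\times(0,1)$ given by
\[
x_1=\alpha(1-\tau)\tau^2,\qquad x_2=\alpha\tau(3\tau-2),
\]
the closed loop is $\dot\alpha=0$, $\dot\tau=-1$, with $u=\alpha(2-6\tau)$. So $u_\tau$ is a $1$-stabilizer, and $J_{u_\tau}=\alpha\max\{2,6\tau-2\}$.

Every admissible open-loop input satisfies $x_1=\int_0^1su\,ds$ and $x_1+x_2=-\int_0^1(1-s)u\,ds$. With $U\ge N$, this gives
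\[
U\ge\begin{cases}
x_2^2/(2x_1)\ge\alpha/4, & 0<\tau\le\frac12,\\
2x_1\ge\alpha/4, & \frac12\le\tau\le\frac23,\\
2(x_1+x_2)\ge\frac43\alpha(4\tau-\tau^2-2)\ge\alpha(6\tau-2)/8, & \frac23\le\tau<1.
\end{cases}
\]
The last inequality holds at both endpoints, and in between by concavity. At $\tau=\frac12$ the constant input $\alpha/4$ on $[0,1]$ is admissible. Hence
\[
\sup_{x\in\Sigma}\frac{J_{u_\tau}(x)}{U(x)}=8.
\]
For the triple integrator, Theorem \ref{thm:parity} shows that the same supremum is infinite for every $T$-stabilizer.

\section{Conclusions}\label{sec:con}

Fixed-time nonovershooting stabilization and fixed-time safety filtering of the integrator chain can both be done on the whole open half-space with one analytic function of the current state. Among time-invariant stabilizers that may be discontinuous, the loss in peak effort can be held to a constant factor for even orders. For odd orders it is unbounded, and Osgood's integral determines its growth.

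Two questions are left open. For $n\ge3$, we do not know whether the bounds of Theorem \ref{thm:parity} can be attained by a feedback that is continuous on $\Sigma$. We have also assumed exact measurements and no disturbances. The robustness results of \cite{PK2} do not apply directly to our laws, which are singular at the boundary.

\section{Appendix}

The following is a one-sided inequality of Landau--Kolmogorov type. Such inequalities are classical (see, e.g., \cite{Hor}); we prove the form used above.

\begin{lemma}\label{lem:LK}
For each integer $d\ge1$ there is $C_d$ with the following property. Let $Y,\delta>0$. Suppose that, on $[t-\delta,t]$, the function $f^{(d-1)}$ is absolutely continuous, $|f|\le Y$, and $f^{(d)}\ge-Y\delta^{-d}$ almost everywhere. Then
\[
f^{(j)}(t)\ge-C_dY\delta^{-j},\qquad 0\le j<d.
\]
If the assumptions hold on $[t-\delta,t+\delta]$, then $|f^{(j)}(t)|\le C_dY\delta^{-j}$ for these $j$.
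\end{lemma}

\begin{proof}
By translation and scaling, let $t=0$ and $\delta=Y=1$. Put $F(s)=f(s)+s^d/d!$, so that $|F|\le2$ and $F^{(d)}\ge0$. Let $p$ be the polynomial of degree less than $d$ that interpolates $F$ at $d$ fixed points of $[-1,0]$. Its coefficients are bounded in terms of $d$.

Let $G=F-p$. By Rolle's theorem there are points $\xi_{d-1}<\dots<\xi_0\le0$ with $G^{(j)}(\xi_j)=0$. Starting from $G^{(d)}\ge0$, downward induction gives $G^{(j)}\ge0$ on $[\xi_j,0]$. Hence $f^{(j)}(0)=F^{(j)}(0)\ge p^{(j)}(0)$, which proves the lower bounds.

In the two-sided case, Taylor's formula gives $\sum_{j<d}f^{(j)}(0)/j!\le F(1)\le2$. Each term of the sum is bounded below, so each is also bounded above.
\end{proof}

\end{document}
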